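# Bounding Macro Causal Effects in C-DMGs over DMGs: How Far Feedback Can Break d-Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A cycle in a cluster-directed mixed graph (C-DMG) may come from the grouping of variables or from real feedback. In the first case d-separation is sound. In the second it can fail, and σ-separation then discards the affected statements, however weak the feedback is. We determine how large this failure can be. In a uniquely solvable model, the conditional odds ratio of two d-separated sets is bounded by a product with one factor for each feedback component lying between them. A component of dimension $d$ and loop gain $\rho<1$ contributes at most $((1+\rho)/(1-\rho))^{2d}$. A smooth nonsingular component, stable or not, contributes at most the Mahler measure of a cross-ratio of its Jacobians. Both bounds hold for every noise distribution, with or without a density, and both are attained. In particular, we characterize the random-coefficient loops that obey d-separation for all noise distributions. For contractive models, we deduce that Pearl's do-calculus is valid in C-DMGs over DMGs up to an explicit factor, and that real feedback acts on covariate adjustment as hidden confounding of bounded strength. The resulting worst-case ambiguity is of the order of cluster size times loop gain.

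## 1 Introduction

Graphical causal inference rests on one implication: variables that are d-separated in the causal graph are conditionally independent. The do-calculus [Pearl, 1995], covariate adjustment and constraint-based discovery all use it. The implication survives directed cycles in linear models [Spirtes, 1995; Koster, 1996], in suitably solvable discrete models [Pearl and Dechter, 1996; Neal, 2000; Forré and Mooij, 2017], and in a class of additive-noise differential equations [Boeken and Mooij, 2026]. However, Spirtes [1995] showed that it fails for nonlinear feedback. The general theory of cyclic models therefore relies on the more demanding σ-separation [Forré and Mooij, 2017, 2020; Bongers et al., 2021].

The gap between the two criteria matters most when variables are grouped into clusters [Anand et al., 2023; Yvernes et al., 2025]. Ferreira and Assaad [2025a] justified d-separation for cyclic cluster graphs whose underlying graph is acyclic. Ferreira and Assaad [2025b] justified σ-separation when the underlying graph may be cyclic, and pointed out that the same cluster cycle can arise in both ways. An analyst who knows only the cluster graph therefore cannot tell which calculus applies. Once any real feedback is admitted, the conclusions that require d-separation are left with no guarantee.

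This paper supplies that guarantee and shows that it is optimal. We make three contributions.

- We prove a quantitative d-separation Markov property for uniquely solvable cyclic models with latent confounding and arbitrary noise. Its constants are sharp. For these models, the σ-separation property and the acyclic, linear and discrete d-separation properties are cases in which the constant equals one.
- We show that, for contractive models, the d-separation do-calculus holds up to a factor computed from the cluster sizes and a bound on the gain. This gives explicit intervals for macro causal effects.
- We show that the ends of the adjustment interval are attained, and that no other function of the observational distribution has a smaller order of worst-case error.

When the variables are a smooth invertible image of noise with a density, the failure of d-separation can be read from a Jacobian determinant [Spirtes, 1995]. Structural models need not have this form: variables may saturate, mix discrete and continuous values, or share noise within a cluster. In that generality the determinant gives the wrong answer (Example 2). The right quantity counts only expanding eigenvalues. We obtain it by a covering argument in the spirit of the entropy estimates of Bowen [1971] and Ruelle [1978].

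Section 2 fixes the setting. Section 3 treats separation, the do-calculus and non-identifiability in turn. Section 4 discusses limitations. The proofs are in the appendix.

## 2 Preliminaries

All spaces are standard Borel and all maps are measurable.

**Definition 1 (Simple ioSCM).** A model consists of finitely many mutually independent latent variables, finitely many observed variables $\mathbb V$, and an equation $V=f_V(\mathrm{Pa}(V))$ for each $V\in\mathbb V$, where $V\notin\mathrm{Pa}(V)$. It is *simple* if the equations of every subset of $\mathbb V$ have exactly one solution for every value of the remaining variables.

All models below are simple. Their solution maps are measurable and globally compatible, so they are input/output structural causal models (ioSCMs) in the sense of Forré and Mooij [2020], with the inputs held fixed. A mechanism need not depend on every listed parent.

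The directed mixed graph (DMG) $\mathcal G$ of a model has an edge $V\to V'$ when $V$ is an observed parent of $V'$. It has an edge $V\leftrightarrow V'$ when the two variables share a latent parent.

**Definition 2 (C-DMG over DMGs).** Given a partition of $\mathbb V$ into clusters, the C-DMG $\mathcal G^c$ has one vertex per cluster. It has a directed or bidirected edge between two clusters exactly when $\mathcal G$ has such an edge between members of them. The model and $\mathcal G$ are then *compatible* with $\mathcal G^c$.

We write $\mathbb C_{\mathbb X}$ for a set of clusters and $\mathbb X$ for its union. A *macro causal effect* is a distribution $\Pr(\mathbb Y\mid do(\mathbb X=x))$ for two disjoint such unions.

**Definition 3 (Separation).** A walk with endpoints outside $\mathbb W$ is *open* given $\mathbb W$ if its colliders lie in $\mathbb W$ and its non-colliders do not. It is *σ-open* under the same conditions, except that a non-collider may lie in $\mathbb W$ if its outgoing edges on the walk stay in its strongly connected component. Two sets are *d-separated* (*σ-separated*) by $\mathbb W$ if no open (σ-open) walk joins them.

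This agrees with the usual definition by paths. We measure dependence on the scale used in sensitivity analysis [Rosenbaum, 2002].

**Definition 4 (Odds ratio).** For a probability measure $\pi$ on a product of two spaces, $\mathrm{OR}(\pi)$ is the least $\Gamma\ge1$ such that
$$\pi(S\times T)\,\pi(S'\times T')\le\Gamma\,\pi(S\times T')\,\pi(S'\times T)\tag{1}$$
for all measurable $S,S',T,T'$. It is infinite if there is no such $\Gamma$. We write $\mathrm{OR}(X;Y\mid W)$ for the essential supremum of the odds ratio of the conditional law of $(X,Y)$ given $W$.

Conditional independence is the case $\mathrm{OR}(X;Y\mid W)=1$. Our running example is a bounded, multivariate version of the counterexample of Spirtes [1995].

**Example 1.** Let $\mathcal G^\star$ be the C-DMG with edges
$$C_A\rightleftarrows C_B,\qquad C_X\leftrightarrow C_A,\qquad C_B\leftrightarrow C_Y,\qquad C_X\to C_Y,$$
and with directed edges from each of $C_A,C_B$ to each of $C_X,C_Y$. The clusters $C_A,C_B$ have size $d$, and $X,Y$ are binary. After $C_X\to C_Y$ is removed, $\{C_A,C_B\}$ d-separates $C_X$ from $C_Y$ but does not σ-separate them.

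Take fair signs $s,t$ and standard Gaussian vectors $u,v\in\mathbb R^d$, all independent. For $0<\gamma<1$, set
$$A=\gamma sB+u,\qquad B=\gamma tA+v,\qquad X=s,\qquad Y=t.$$
By change of variables, the density of $(s,t,A,B)$ is proportional to
$$(1-st\gamma^2)^d\exp\Big(-\tfrac{1+\gamma^2}{2}(|a|^2+|b|^2)+(s+t)\gamma\langle a,b\rangle\Big).\tag{2}$$
At every value of $(A,B)$, the odds ratio of $X$ and $Y$ is therefore $\big(\frac{1+\gamma^2}{1-\gamma^2}\big)^{2d}$.

## 3 Bounds on Macro Causal Effects in C-DMGs over DMGs

We first bound the failure of d-separation, which is the main result. We then carry the bound through the do-calculus, and finally show that the remaining ambiguity cannot be removed.

### 3.1 The d-separation in C-DMGs over DMGs

A d-separation divides the relevant variables into two sides that interact only through the conditioning set.

**Definition 5 (Cut).** A *cut* for disjoint sets $(\mathbb X,\mathbb Y\mid\mathbb W)$ is a pair of disjoint vertex sets $\mathbb S_1\supseteq\mathbb X$ and $\mathbb S_2\supseteq\mathbb Y$ such that:

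- $\mathbb S_1\cup\mathbb S_2$ contains $\mathbb W$ and is closed under taking parents;
- no bidirected edge joins the two sides;
- every directed edge between the sides has its tail in $\mathbb W$.

A strongly connected component is *split* if it meets both sides.

Every d-separation has a cut (Property 1). A cut of a C-DMG gives a cut of every compatible DMG by taking unions.

**Definition 6 (Feedback factor).** A *two-sided system* is a pair of equations
$$a=F(b,\ell),\qquad b=G(a,m)$$
with exactly one solution $z(\ell,m)=(a,b)$ for every $(\ell,m)$. Its *feedback factor* $\Gamma(F,G)$ is the supremum of $\mathrm{OR}(L;M\mid z(L,M))$ over all independent $L$ and $M$.

A split component $\mathbb K$ of a DMG defines such systems as follows.

- The *interface* $a$ lists the variables of $\mathbb K\cap\mathbb S_1$ with a child in $\mathbb K\cap\mathbb S_2$, and $b$ is defined symmetrically. Both lie in $\mathbb W$.
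- Among the parents of $\mathbb K$ outside $\mathbb K$, let $c$ list those in $\mathbb W$.
- Every other outside parent, latent or observed, feeds only one side of $\mathbb K$. These parents form $\ell$ and $m$.

Solving each side separately gives a two-sided system $(F_c,G_c)$. We put $\Gamma_{\mathbb K}=\sup_c\Gamma(F_c,G_c)$.

**Theorem 1 (Product bound).** *For every simple model and every cut of its DMG for $(\mathbb X,\mathbb Y\mid\mathbb W)$,*
$$\mathrm{OR}(\mathbb X;\mathbb Y\mid\mathbb W)\le\prod_{\mathbb K\text{ split}}\Gamma_{\mathbb K}.$$

Cycles created by clustering contribute nothing, and neither does feedback confined to one side. A σ-separation has a cut with no split component (Property 1), so it gives the empty product.

It remains to evaluate the factors. The *Mahler measure* of a square matrix $R$ with eigenvalues $\lambda_i$ is $\mathrm{Mah}(R)=\prod_i\max(1,|\lambda_i|)$.

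**Theorem 2 (Size of the feedback factor).** *Let $(F,G)$ be a two-sided system.*

1. *If $a$ ranges over a countable set, then $\Gamma(F,G)=1$.*
2. *Suppose that $a$ ranges over a Borel subset of $\mathbb R^d$ and that, for some norm, all loop maps $a\mapsto F(G(a,m),\ell)$ are $\rho$-Lipschitz with $\rho<1$. Then*
$$\Gamma(F,G)\le\Big(\frac{1+\rho}{1-\rho}\Big)^{2d}.$$
3. *Suppose that $a\in\mathbb R^d$ and $b\in\mathbb R^e$, that all $F(\cdot,\ell)$ and $G(\cdot,m)$ are continuously differentiable, and that $I-D_bF\,D_aG$ is invertible at every solution. Whenever the four pairs in $\{\ell,\ell'\}\times\{m,m'\}$ have the same solution $(a,b)$, put*
$$P=D_bF(b,\ell),\quad P'=D_bF(b,\ell'),\quad Q=D_aG(a,m),\quad Q'=D_aG(a,m'),$$
$$R=(I-P'Q)^{-1}(I-P'Q')(I-PQ')^{-1}(I-PQ).$$
*Then $\Gamma(F,G)\le\sup\mathrm{Mah}(R)$, where the supremum is over all such $\ell,\ell',m,m'$.*

No part assumes regularity in $\ell$ or $m$. The first two place no restriction on the space of $b$, and the third does not require stability. Part 1 follows from the classical discrete argument [Pearl and Dechter, 1996; Forré and Mooij, 2017; Heymann et al., 2021]. Parts 2 and 3 are the new content.

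Multiplying out gives
$$R-I=(I-P'Q)^{-1}(P-P')(I-Q'P)^{-1}(Q'-Q).$$
So a smooth loop can break d-separation only if its slopes are modified by unconditioned variables in *both* directions. A linear loop with fixed coefficients has $R=I$. If $P'Q$ and $Q'P$ have operator norm at most $\rho<1$, Weyl's inequality between eigenvalues and singular values gives the dimension-free estimate
$$\log\mathrm{Mah}(R)\le\frac{\|P-P'\|_{\mathrm F}\,\|Q-Q'\|_{\mathrm F}}{(1-\rho)^2},$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

**Theorem 3 (Sharpness).** *The bound of Theorem 2(2) is attained for every $d$ and $\rho$. Moreover, consider a system satisfying the assumptions of Theorem 2(3) and having the form*
$$a=F_\theta(b)+u,\qquad b=G_\eta(a)+v,\qquad\ell=(\theta,u),\quad m=(\eta,v),$$
*with $u\in\mathbb R^d$ and $v\in\mathbb R^e$ unrestricted. If all $F_\theta$ and $G_\eta$ are linear, or if $\min(d,e)=1$, then*
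$$\Gamma(F,G)=\sup\mathrm{Mah}(R).$$
*In these cases, independent inputs always remain independent given $(a,b)$ if and only if every eigenvalue of every $R$ has modulus one.*

Any admissible four matrices occur in a random-coefficient linear system. Hence Theorem 2(3) is the best possible bound in terms of the Jacobians.

**Example 2.** Let $d=e=2$, $P\in\{0,I\}$ and $Q\in\{0,\mathrm{diag}(-1/2,1/3)\}$. Then $\det(I-PQ)=1$ in all four cases. By change of variables, d-separation is exact whenever $u$ and $v$ have densities. Nevertheless the feedback factor is $3/2$.

To obtain a statement that uses only the cluster graph, we make one assumption on the unknown model.

**Definition 7 (Contractive model).** Let $0<\gamma<1$. A model is *$\gamma$-contractive* if every variable on a directed cycle of its DMG satisfies two conditions. It takes values in a closed subset of $\mathbb R$. Its mechanism is $\gamma$-Lipschitz, in the maximum norm, as a function of the parents in its own strongly connected component, for all values of the other parents.

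Such a model is simple by the contraction principle. Variables outside real cycles are unrestricted, so every acyclic model qualifies. Let $n(\mathbb W)$ count the variables of $\mathbb W$ whose cluster lies on a directed cycle through at least two clusters, and put
$$\Gamma_\gamma(\mathbb W)=\Big(\frac{1+\gamma^2}{1-\gamma^2}\Big)^{n(\mathbb W)}.$$

**Theorem 4 (Soundness and completeness of d-separation up to a factor).** *Let $\mathbb C_{\mathbb X},\mathbb C_{\mathbb Y},\mathbb C_{\mathbb W}$ be disjoint sets of clusters of a C-DMG. If $\mathbb C_{\mathbb W}$ d-separates $\mathbb C_{\mathbb X}$ and $\mathbb C_{\mathbb Y}$, then every compatible $\gamma$-contractive model satisfies*
$$\mathrm{OR}(\mathbb X;\mathbb Y\mid\mathbb W)\le\Gamma_\gamma(\mathbb W).$$
*Otherwise this odds ratio is infinite in some compatible $\gamma$-contractive model.*

Thus d-separation keeps an exact meaning under contractive feedback: it characterizes bounded conditional dependence. Example 1, with the unused edge $C_X\to C_Y$ removed, attains the constant.

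### 3.2 The do-calculus in C-DMGs over DMGs

Following Forré and Mooij [2020], add a regime vertex $I$ with an edge into each cluster of $\mathbb C_{\mathbb X}$. A separation given $do(\mathbb C_{\mathbb Z})$ is evaluated after removing the edges into $\mathbb C_{\mathbb Z}$ and conditioning on it. We write $p\asymp_\Gamma p'$ for $\Gamma^{-1}p'\le p\le\Gamma p'$.

For the next theorem only, we assume positivity. Each cluster has a σ-finite reference measure. Under every macro intervention, including the empty one, the other clusters have a positive density with respect to the product of these measures.

**Theorem 5 (do-calculus up to a factor).** *Let $\mathbb C_{\mathbb X},\mathbb C_{\mathbb Y},\mathbb C_{\mathbb Z},\mathbb C_{\mathbb W}$ be disjoint. In every compatible $\gamma$-contractive model, the following hold for each $z$ and almost all $x,y,w$.*

- ***Rule 1.** If $\mathbb C_{\mathbb Y}\perp_d\mathbb C_{\mathbb X}\mid\mathbb C_{\mathbb W},do(\mathbb C_{\mathbb Z})$, then $p(y\mid do(z),x,w)\asymp_\Gamma p(y\mid do(z),w)$.*
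- ***Rule 2.** If $\mathbb C_{\mathbb Y}\perp_d I\mid\mathbb C_{\mathbb X},\mathbb C_{\mathbb W},do(\mathbb C_{\mathbb Z})$, then $p(y\mid do(z),do(x),w)\asymp_\Gamma p(y\mid do(z),x,w)$.*
- ***Rule 3.** If $\mathbb C_{\mathbb Y}\perp_d I\mid\mathbb C_{\mathbb W},do(\mathbb C_{\mathbb Z})$, then $p(y\mid do(z),do(x),w)\asymp_\Gamma p(y\mid do(z),w)$.*

*Here $\Gamma=\Gamma_\gamma(\mathbb W)$ in Rules 1 and 3, and $\Gamma=\Gamma_\gamma(\mathbb X\cup\mathbb W)$ in Rule 2.*

These relations pass through products, quotients and integrals of positive terms. A formula derived as though the cycles were due to clustering therefore remains correct under real feedback, up to the product of the factors of its steps. For back-door adjustment there is a more precise result, which needs no densities.

**Theorem 6 (Adjustment under feedback).** *Suppose that $\mathbb C_{\mathbb W}$ contains no descendant of $\mathbb C_{\mathbb X}$, and that it d-separates $\mathbb C_{\mathbb X}$ from $\mathbb C_{\mathbb Y}$ once the directed edges out of $\mathbb C_{\mathbb X}$ are removed. In a compatible $\gamma$-contractive model, let $p=\Pr(\mathbb X=x\mid\mathbb W)$ be almost surely positive. For a measurable set $D$, put $q=\Pr(\mathbb Y\in D\mid\mathbb X=x,\mathbb W)$ and*
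$$\Theta(g)=\mathbb E\Big[pq+(1-p)\frac{q}{q+g(1-q)}\Big].$$
*Then, with $\Gamma=\Gamma_\gamma(\mathbb W)$,*
$$\Theta(\Gamma)\le\Pr(\mathbb Y\in D\mid do(x))\le\Theta(1/\Gamma).$$
*In particular, the adjustment formula $\Theta(1)$ has error at most $\Pr(\mathbb X\ne x)\,\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}$.*

The interval is the one of Rosenbaum's model for hidden confounding [Rosenbaum, 2002; Yadlowsky et al., 2022], so estimators designed for that model apply. In sensitivity analysis $\Gamma$ is postulated. Here it is derived from the feedback.

**Example 3.** Take $\mathcal G^\star$ with loop gain $\gamma^2=0.1$. For $d=1$ we get $\Gamma\approx1.49$, and adjusting for $A$ and $B$ errs by at most $0.1\Pr(X\ne x)$. For $d=10$ we get $\Gamma\approx55$.

### 3.3 Non-Identifiability: a quantitative characterization

The growth with cluster size in Example 3 cannot be avoided by using another formula. Let $\Delta(d,\gamma)$ be the supremum of the difference in $\Pr(Y=1\mid do(X=1))$ between two $\gamma$-contractive models that are compatible with $\mathcal G^\star$ and have the same positive observational density.

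**Theorem 7 (Size of the ambiguity).** *For every $d$ and $\gamma$, each end of the interval in Theorem 6 is attained by a model compatible with $\mathcal G^\star$. With $\kappa=d\log\frac{1+\gamma^2}{1-\gamma^2}$,*
$$\tfrac1{32}\tanh\kappa\le\Delta(d,\gamma)\le2\tanh(\kappa/2).$$
*Hence $\Delta(d,\gamma)$ is within universal constant factors of $\min(1,d\gamma^2)$.*

In this graph, feedback can be neglected uniformly exactly when cluster size times loop gain is small. Arbitrarily weak feedback between large clusters can leave an ambiguity of constant size.

The example also bears on the SC-hedge criterion. The SC-projection of $\mathcal G^\star$ adds $C_A\leftrightarrow C_B$. The four clusters with their edges into $C_Y$, together with $\{C_Y\}$, then form a hedge. Yet back-door adjustment is exact in every compatible acyclic model. For $d\ge2$, the graph is therefore an exception to Theorem 5 of Ferreira and Assaad [2025a] as stated. Theorem 5 of Ferreira and Assaad [2025b] is deduced from that result, so its proof does not cover $\mathcal G^\star$. Theorem 7 shows that its conclusion does hold for this graph, because of real feedback.

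## 4 Conclusion

We have bounded the failure of d-separation in cyclic models, for arbitrary noise and with sharp constants. The bound connects the calculus for C-DMGs over acyclic graphs with the one for C-DMGs over DMGs, and it turns the first into a tool for partial identification under feedback.

The results have three limitations. First, they require unique solvability, so ioSCMs that select among several equilibria are not covered. Second, the bound on the gain must come from subject knowledge or experiments. Third, sharpness holds in the senses stated in Theorems 3 and 7. We do not claim that the product bound is optimal for every graph, or that the adjustment interval is the identified set for every observational law. We also do not know the exact feedback factor of a given nonlinear system when both interfaces have dimension at least two.

## A Appendix

### A.1 Additional Notations and Properties

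The first property is a form of the moralization criterion [Lauritzen et al., 1990].

**Property 1 (Existence of cuts).** *If $\mathbb W$ d-separates $\mathbb X$ and $\mathbb Y$, there is a cut. If it σ-separates them, there is a cut with no split component.*

*Proof.* Let $\mathbb A$ be the set of ancestors of $\mathbb X\cup\mathbb Y\cup\mathbb W$. Inside $\mathbb A$, keep the bidirected edges and the directed edges whose tail is outside $\mathbb W$. For the second statement, also keep all edges within a strongly connected component. Let $\mathbb S_1$ be the set of vertices connected to $\mathbb X$ by kept edges, and let $\mathbb S_2=\mathbb A\setminus\mathbb S_1$. This is the required cut unless a walk of kept edges joins $\mathbb X$ to $\mathbb Y$.

Suppose such a walk exists, and choose one with the fewest colliders outside $\mathbb W$. If $V$ is such a collider, take a shortest directed path from $V$ to $\mathbb X\cup\mathbb Y\cup\mathbb W$. Its edges are kept. If it ends in $\mathbb W$, insert it and its reverse at $V$. If it ends in $\mathbb X$ or $\mathbb Y$, use it to replace the part of the walk before or after $V$. Either change lowers the count. So every collider lies in $\mathbb W$, and the walk is open (σ-open), a contradiction. ∎

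We use the following elementary facts about odds ratios.

- By monotone classes, it suffices to check (1) on countable generating algebras.
- Let $\tau$ exchange the second coordinates of two pairs. Then (1) is equivalent to the inequality of measures $\pi\otimes\pi\le\Gamma\,\tau_*(\pi\otimes\pi)$.
- Inequality (1) extends from indicators to nonnegative functions. So applying functions or independent Markov kernels to the two coordinates cannot increase the odds ratio.
- Taking two of the sets in (1) to be whole spaces gives, for the marginals $\pi_1,\pi_2$,
$$\Gamma^{-1}\pi_1\otimes\pi_2\le\pi\le\Gamma\,\pi_1\otimes\pi_2.\tag{3}$$

**Property 2 (Composition).** *Let $(L,M)$ have law $\pi$ with $\mathrm{OR}(\pi)\le\Gamma_0$, and let $Z$ be a function of $(L,M)$. If $\mathrm{OR}(L;M\mid Z)\le\Gamma_1$ under $\nu=\pi_1\otimes\pi_2$, then $\mathrm{OR}(L;M\mid Z)\le\Gamma_0\Gamma_1$ under $\pi$. If $Z$ depends on only one coordinate, one may take $\Gamma_1=1$.*

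*Proof.* Assume both constants are finite. By (3), $h=d\pi/d\nu$ exists and is positive. Take increasing finite partitions generating the σ-field of each coordinate, and let $h_n$ be the ratio of $\pi$ to $\nu$ on the product cells. By martingale convergence, there is a set $N$ of full $\nu$-measure on which all $h_n$ are defined and converge to $h$. Applying (1) to cells and passing to the limit gives
$$h(\ell,m)h(\ell',m')\le\Gamma_0\,h(\ell,m')h(\ell',m)\tag{4}$$
whenever all four points are in $N$.

For almost every $z$, the conditional laws satisfy $\nu_z(N)=1$, $\pi_z\propto h\nu_z$ and
$$\nu_z\otimes\nu_z\le\Gamma_1\,\tau_*(\nu_z\otimes\nu_z).$$
Since $\tau$ is an involution, the two measures in this inequality are equivalent. So (4) holds almost everywhere for both. Multiplying the two inequalities gives $\pi_z\otimes\pi_z\le\Gamma_0\Gamma_1\,\tau_*(\pi_z\otimes\pi_z)$. Finally, if $Z$ depends on one coordinate, then $\nu_z$ is a product measure. ∎

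For the remaining properties, fix a two-sided system and independent $L,M$. Let $(A,B)=z(L,M)$, and let $\xi(\ell,m)$ be the first component of $z(\ell,m)$. Let $\pi_{a,m}$ be the conditional law of $L$ given $(A,M)=(a,m)$.

**Property 3 (Reduction to a comparison).** *Let $\Omega$ be a set with $\Pr((A,M)\in\Omega)=1$. Suppose that*
$$\pi_{a,m}(S)\,\pi_{a,m'}(S')\le\Gamma\,\pi_{a,m'}(S)\,\pi_{a,m}(S')\tag{5}$$
*for all $S,S'$, whenever $(a,m),(a,m')\in\Omega$ and $G(a,m)=G(a,m')$. Then $\mathrm{OR}(L;M\mid A,B)\le\Gamma$.*

*Proof.* As $B=G(A,M)$, the kernel $\pi_{a,m}$ is also the law of $L$ given $(A,B,M)$. For almost every $(a,b)$, the conditional law of $M$ is carried by the $m$ with $(a,m)\in\Omega$ and $G(a,m)=b$. Integrating (5) against this law over $m\in T$ and $m'\in T'$ gives (1). ∎

Now suppose $a\in\mathbb R^d$. A *body* is the closed unit ball of a norm. We use the Besicovitch differentiation theorem [Federer, 1969, §§2.8–2.9]. It states that, for a finite Borel measure $\mu$, a bounded Borel function $g$ and a body $E$, the $\mu$-average of $g$ over $a+rE$ tends to $g(a)$ as $r\to0$, for $\mu$-almost every $a$.

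All limits in $r$ are taken along $1,\frac12,\frac13,\dots$ Fix a body $E_0$, and let $N(E)$ be the least number of translates of $\frac12E_0$ that cover $E$.

**Property 4 (Local growth).** *For every finite Borel measure $\mu$ and every body $E$, for $\mu$-almost every $a$,*
$$\liminf_{r\to0}\frac{\mu(a+rE)}{\mu(a+rE_0)}\le N(E).$$

*Proof.* Suppose the set $D$ on which this fails has positive measure, and let $\nu=\mu|_D$. By differentiation of $1_D$, the corresponding lower limit for $\nu$ exceeds $N(E)$ at $\nu$-almost every point.

If $C$ is a translate of $\frac r2E_0$, then $C\subseteq a+rE_0$ for all $a\in C$. Hence $\int_C\nu(a+rE_0)^{-1}\,d\nu(a)\le1$. By Fubini's theorem and the symmetry of $E$,
$$\int\frac{\nu(a+rE)}{\nu(a+rE_0)}\,d\nu(a)=\int\!\!\int_{y+rE}\frac{d\nu(a)}{\nu(a+rE_0)}\,d\nu(y)\le N(E)\,\nu(\mathbb R^d).$$
Fatou's lemma gives a contradiction. ∎

Fix a countable algebra $\mathcal A$ generating the σ-field of $\ell$, and a countable family $\mathcal E$ of bodies containing $E_0$. Put
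$$\mu_m^S(C)=\Pr(L\in S,\ \xi(L,m)\in C),\qquad\mu_m(C)=\Pr(\xi(L,m)\in C).$$
Call $(a,m)$ *regular* if $a$ is in the support of $\mu_m$ and, for all $S\in\mathcal A$ and $E\in\mathcal E$,
$$\frac{\mu_m^S(a+rE)}{\mu_m(a+rE)}\to\pi_{a,m}(S),\qquad\liminf_{r\to0}\frac{\mu_m(a+rE)}{\mu_m(a+rE_0)}\le N(E).$$
These are countably many measurable conditions. By independence of $L$ and $M$, for almost every $m$ the density of $\mu_m^S$ with respect to $\mu_m$ is $a\mapsto\pi_{a,m}(S)$. Differentiation and Property 4 then show that $(A,M)$ is almost surely regular.

**Property 5 (Chains of bodies).** *Let $(a,m)$ and $(a,m')$ be regular, let $S,S'\in\mathcal A$, and let $E_0,E_0',E_1,\dots,E_{n-1}',E_n\in\mathcal E$. Suppose that, for all small $r$ and all $k<n$,*
$$\ell\in S,\ \ \xi(\ell,m)\in a+rE_k\ \Longrightarrow\ \xi(\ell,m')\in a+rE_k',$$
$$\ell\in S',\ \ \xi(\ell,m')\in a+rE_k'\ \Longrightarrow\ \xi(\ell,m)\in a+rE_{k+1}.$$
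*Then (5) holds for $S,S'$ with $\Gamma=N(E_n)^{1/n}$.*

*Proof.* Put $\alpha=\pi_{a,m}(S)\pi_{a,m'}(S')$ and $\beta=\pi_{a,m'}(S)\pi_{a,m}(S')$. The two implications give
$$\mu_m^S(a+rE_k)\,\mu_{m'}^{S'}(a+rE_k')\le\mu_{m'}^S(a+rE_k')\,\mu_m^{S'}(a+rE_{k+1}).$$
Dividing by $\mu_{m'}(a+rE_k')$ and using regularity,
$$(\alpha+o(1))\,\mu_m(a+rE_k)\le(\beta+o(1))\,\mu_m(a+rE_{k+1}).$$
Multiplying over $k$ yields
$$\alpha^n+o(1)\le(\beta^n+o(1))\,\frac{\mu_m(a+rE_n)}{\mu_m(a+rE_0)}.$$
Along a subsequence attaining the lower limit of the last ratio, we get $\alpha^n\le\beta^nN(E_n)$. ∎

### A.2 Proof of Theorem 1

Let $L$ and $M$ collect the latent variables with a child in $\mathbb S_1$ and in $\mathbb S_2$, respectively. No bidirected edge crosses the cut, so they are independent. The set $\mathbb S_1\cup\mathbb S_2$ is a union of strongly connected components. List them in topological order as $\mathbb K_1,\dots,\mathbb K_J$, and let $W_j$ collect the variables of $\mathbb W$ in the first $j$ components.

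Solving the equations of one side shows that the variables of $\mathbb S_1$ in the first $j$ components are functions of $(L,W_j)$. Likewise, those of $\mathbb S_2$ are functions of $(M,W_j)$.

We show by induction that $\mathrm{OR}(L;M\mid W_j)$ is at most the product of the factors of the split components among the first $j$. For $j=0$ this is independence. For the step, condition on $W_{j-1}$.

If $\mathbb K_j$ is split, its argument $c$ is now fixed, its argument $\ell$ is a function of $L$, and its argument $m$ is a function of $M$. Under any product law for $(L,M)$, the odds ratio of $(\ell,m)$ given the two interfaces is at most $\Gamma_{\mathbb K_j}$. The same holds for $(L,M)$, because it is obtained from $(\ell,m)$ by independent kernels. By Property 2, conditioning on the interfaces multiplies the current bound by at most $\Gamma_{\mathbb K_j}$.

After this conditioning, or at once if $\mathbb K_j$ is not split, each variable of $\mathbb K_j$ is a function of $L$ alone or of $M$ alone. By Property 2, conditioning successively on the remaining variables of $\mathbb W\cap\mathbb K_j$ does not increase the bound. This completes the induction.

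Finally, $W_J=\mathbb W$. Given $\mathbb W$, the sets $\mathbb X$ and $\mathbb Y$ are functions of $L$ and $M$, respectively. ∎

### A.3 Proof of Theorem 2

Fix independent $L,M$. We verify Property 3 in each case. Throughout, $(a,m),(a,m')\in\Omega$ and $b=G(a,m)=G(a,m')$. By unique solvability, both $\xi(\ell,m)=a$ and $\xi(\ell,m')=a$ are equivalent to membership of $\ell$ in
$$\Phi=\{\ell:F(b,\ell)=a\}.$$

**Part 1.** For almost every $(a,m)$, the set $\Phi$ has positive probability and $\pi_{a,m}$ is the law of $L$ conditioned on $\Phi$. Let $\Omega$ consist of these pairs. Then $\pi_{a,m}=\pi_{a,m'}$, so (5) holds with $\Gamma=1$.

**Part 2.** Put $\Lambda=(1+\rho)/(1-\rho)$. Let $E_0$ be the unit ball of the given norm, let $\mathcal E=\{\Lambda^kE_0:k\ge0\}$, and let $\Omega$ be the set of regular pairs.

The loop map for $(\ell,m)$ fixes $\xi(\ell,m)$ and sends $a$ to $F(b,\ell)$. So $\|\xi(\ell,m)-F(b,\ell)\|\le\rho\|\xi(\ell,m)-a\|$, and hence
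$$(1-\rho)\|\xi(\ell,m)-a\|\le\|F(b,\ell)-a\|\le(1+\rho)\|\xi(\ell,m)-a\|.$$
The same holds for $m'$, with the same middle term. For every $\ell$, the distances of $\xi(\ell,m)$ and $\xi(\ell,m')$ from $a$ are therefore within a factor $\Lambda$ of each other.

Property 5 applies to all $S,S'\in\mathcal A$ with $E_k=\Lambda^{2k}E_0$ and $E_k'=\Lambda^{2k+1}E_0$. We have $N(E_n)\le C\Lambda^{2nd}$ with $C$ independent of $n$. Letting $n\to\infty$ gives (5) with $\Gamma=\Lambda^{2d}$ on $\mathcal A$, and hence for all measurable sets.

**Part 3.** Let $E_0$ be the Euclidean unit ball, and let $\mathcal E$ consist of its images under invertible rational matrices.

Give $C^1(\mathbb R^e,\mathbb R^d)$ the topology of locally uniform convergence of functions and derivatives. This space is Polish, and its Borel σ-field is generated by point evaluations. So $\ell\mapsto F(\cdot,\ell)$ is measurable. Call the preimages of a fixed countable base *basic sets*, and include them in $\mathcal A$. Let $\Omega$ consist of the regular pairs for which $\pi_{a,m}(\Phi)=1$.

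Fix $\ell,\ell'\in\Phi$. All four pairs in $\{\ell,\ell'\}\times\{m,m'\}$ have solution $(a,b)$. In the notation of the theorem, put
$$H=(I-PQ')^{-1}(I-PQ),\qquad H'=(I-P'Q)^{-1}(I-P'Q'),$$
so that $R=H'H$.

*Step 1: linearization.* We claim that for every $\varepsilon>0$ there are a basic set $S_0\ni\ell$ and $\delta>0$ with the following property. If $\lambda\in S_0$ and $x=\xi(\lambda,m)-a$ satisfies $|x|\le\delta$, then
$$|\xi(\lambda,m')-a-Hx|\le\varepsilon|x|.\tag{6}$$

Put $J=I-PQ$ and $\tilde J=I-PQ'$, so that $\tilde JH=J$. Define
$$\psi(y)=a+y-F(G(a+y,m),\lambda),\qquad\tilde\psi(y)=a+y-F(G(a+y,m'),\lambda).$$
Then $\psi(0)=\tilde\psi(0)$ and $\psi(x)=0$. Choose $\omega>0$ with
$$\omega\|\tilde J^{-1}\|\le\tfrac12,\qquad\omega(1+\|H\|)\|\tilde J^{-1}\|\le\tfrac\varepsilon2.$$
By the chain rule and continuity, there are a basic set $S_0\ni\ell$ and $\delta_0>0$ such that $\psi-J$ and $\tilde\psi-\tilde J$ are $\omega$-Lipschitz on $\delta_0E_0$ for all $\lambda\in S_0$. Take $\delta=\delta_0/(1+\|H\|+\varepsilon)$. Then
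$$|\psi(0)+Jx|\le\omega|x|,\qquad|\tilde\psi(Hx)-\psi(0)-Jx|\le\omega\|H\||x|,$$
and so $|\tilde J^{-1}\tilde\psi(Hx)|\le\varepsilon|x|/2$.

The map $y\mapsto y-\tilde J^{-1}\tilde\psi(y)$ is $\frac12$-Lipschitz on $\delta_0E_0$. It therefore sends the closed ball with centre $Hx$ and radius $\varepsilon|x|$ into itself. Its fixed point in that ball is a zero of $\tilde\psi$. By unique solvability, this zero is $\xi(\lambda,m')-a$. This proves (6).

Exchanging $m$ and $m'$ gives the same statement for $H'$ on a basic set $S_0'\ni\ell'$.

*Step 2: iteration.* Fix $n$. Successively choose bodies in $\mathcal E$ with
$$HE_k\subset\operatorname{int}E_k',\qquad H'E_k'\subset\operatorname{int}E_{k+1},$$
each contained in $2^{1/(2n)}$ times the body that it encloses. Then $E_n\subseteq2R^nE_0$. For small enough $\varepsilon$, Step 1 gives the hypotheses of Property 5 for all $S,S'\in\mathcal A$ with $S\subseteq S_0$ and $S'\subseteq S_0'$.

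Covering an ellipsoid by a grid aligned with its axes gives
$$N(E_n)\le C_d\prod_i\max(1,s_i(R^n))=C_d\max_{0\le k\le d}\|(\wedge^kR)^n\|,$$
where the $s_i$ are singular values and $\wedge^k$ is the exterior power. By Gelfand's formula, the $n$th root of the right side tends to the largest spectral radius among the $\wedge^kR$. This is $\mathrm{Mah}(R)$.

*Step 3: patching.* Let $\Gamma>\sup\mathrm{Mah}(R)$. Taking $n$ large in Step 2, we find that every $(\ell,\ell')\in\Phi\times\Phi$ lies in a product of basic sets on which
$$\pi_{a,m}\otimes\pi_{a,m'}\le\Gamma\,\pi_{a,m'}\otimes\pi_{a,m}$$
holds as an inequality of measures. There are countably many such products. They cover $\Phi\times\Phi$, which carries both measures. So the inequality holds everywhere, which is (5). Now let $\Gamma$ decrease to the supremum. ∎

### A.4 Proof of Theorem 3

Example 1 with $\gamma^2=\rho$ attains the bound of Theorem 2(2). The case $\rho=0$ is trivial.

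For the equality, Theorem 2(3) gives the upper bound. It remains to show $\Gamma(F,G)\ge\mathrm{Mah}(R)$ for each $R$ with $\mathrm{Mah}(R)>1$. Let $\theta_0,\theta_1$ and $\eta_0,\eta_1$ be the parameters that give $R$, with derivatives $P_0,P_1$ and $Q_0,Q_1$. As $R\ne I$, we have $\theta_0\ne\theta_1$ and $\eta_0\ne\eta_1$. We select $\theta_i$ and $\eta_j$ by independent fair bits $i,j$.

**Linear maps.** Put $H_i=(I-P_iQ_1)^{-1}(I-P_iQ_0)$, so that $R=H_1^{-1}H_0$. Let $D_0\subseteq\mathbb R^d$ be the real invariant subspace of $R$ belonging to its eigenvalues of modulus greater than one. Let $k=\dim D_0$ and $D_1=H_0D_0=H_1D_0$. Define
$$\iota_j(x)=(x,Q_jx),\qquad\Sigma=\iota_0(D_0)+\iota_1(D_1),$$
$$f_i(a,b)=a-P_ib,\qquad g_j(a,b)=b-Q_ja.$$

The sum defining $\Sigma$ is direct. Indeed, a common vector comes from some $x\in D_0$ with $Q_0x=Q_1x$. Then $H_0x=H_1x=x$, so $Rx=x$ and $x=0$. Thus $\dim\Sigma=2k$.

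The map $g_j$ vanishes on $\iota_j(D_j)$. The map $f_i$ vanishes on $\{\iota_0(x)-\iota_1(H_ix):x\in D_0\}$. Both subspaces of $\Sigma$ have dimension $k$, so $f_i(\Sigma)$ and $g_j(\Sigma)$ have dimension at most $k$. By unique solvability, $(f_i,g_j)$ is injective. It is therefore an isomorphism from $\Sigma$ onto $f_i(\Sigma)\times g_j(\Sigma)$. Let $\delta_{ij}$ be its absolute determinant with respect to Euclidean volumes.

Given $i$, let $u$ have a Gaussian density $\varphi_i$ on $f_i(\Sigma)$. Independently, given $j$, let $v$ have a Gaussian density $\chi_j$ on $g_j(\Sigma)$. The solution $z$ then lies in $\Sigma$, and $(i,j,z)$ has density
$$\tfrac14\,\varphi_i(f_iz)\,\chi_j(g_jz)\,\delta_{ij}.$$
At every $z\in\Sigma$, the cross-product ratio of $i$ and $j$ is $\delta_{00}\delta_{11}/(\delta_{01}\delta_{10})$.

With respect to $\iota_j(D_j)$ and its orthogonal complement in $\Sigma$, the map $(f_i,g_j)$ is block triangular. Hence
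$$\delta_{ij}=c_j\,\big|\det\big(I-P_iQ_j:D_j\to f_i(\Sigma)\big)\big|,$$
with $c_j$ independent of $i$. Since $I-P_iQ_0=(I-P_iQ_1)H_i$, it follows that $\delta_{i0}/\delta_{i1}=(c_0/c_1)\,|\det(H_i:D_0\to D_1)|$. Therefore
$$\frac{\delta_{00}\delta_{11}}{\delta_{01}\delta_{10}}=\big|\det(R|_{D_0})\big|=\mathrm{Mah}(R).$$

**A scalar interface.** Let $u$ and $v$ be standard Gaussian. Each map $(a,b)\mapsto(a-F_{\theta_i}(b),\,b-G_{\eta_j}(a))$ is a $C^1$ diffeomorphism, with Jacobian determinant $\det(I-P_iQ_j)$. By change of variables, the cross-product ratio of $i$ and $j$ at $(a,b)$ is $|\det R|$, evaluated at that point. This function is continuous and the solution has full support, so $\Gamma(F,G)\ge|\det R|$ at every point. When $\min(d,e)=1$, the matrix $R-I$ has rank at most one. Hence $\mathrm{Mah}(R)=\max(1,|\det R|)$.

For the last assertion, exchanging $\ell$ and $\ell'$ replaces $R$ by $R^{-1}$. So all the Mahler measures equal one exactly when all the eigenvalues have modulus one. ∎

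### A.5 Proof of Theorem 4

Take a cut of the C-DMG from Property 1 and lift it to the DMG. Consider a split component $\mathbb K$ whose interfaces have sizes $d$ and $e$.

Change $b$ by $\beta$ in the maximum norm, and let $\alpha$ be the resulting change in the solution on $\mathbb K\cap\mathbb S_1$. Contractivity gives $\alpha\le\gamma\max(\alpha,\beta)$, so $\alpha\le\gamma\beta$. Thus $F_c$ is $\gamma$-Lipschitz in $b$, and likewise $G_c$ in $a$. Theorem 2(2), applied to the smaller interface, gives
$$\Gamma_{\mathbb K}\le\Big(\frac{1+\gamma^2}{1-\gamma^2}\Big)^{2\min(d,e)}\le\Big(\frac{1+\gamma^2}{1-\gamma^2}\Big)^{d+e}.$$

The interfaces of different components are disjoint subsets of $\mathbb W$. A split component meets at least two clusters, so all its interface variables are counted by $n(\mathbb W)$. Theorem 1 now gives the bound.

For the converse, use the maximal compatible DMG of Ferreira and Assaad [2025b], which contains every edge between distinct variables that the C-DMG permits. One representative per cluster spans a copy of the C-DMG without its self-loops. So some $X\in\mathbb X$ and $Y\in\mathbb Y$ are d-connected given $\mathbb W$.

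Replace the bidirected edges by latent parents and take a linear Gaussian model. By Spirtes [1995, Theorem 3], in a directed graph with or without cycles, a partial correlation vanishes for all parameter values only if the corresponding d-separation holds. The partial covariance of $X$ and $Y$ given $\mathbb W$ is thus a nonzero rational function of the parameters. It is therefore nonzero for some coefficients small enough to make the model $\gamma$-contractive.

For a correlated bivariate Gaussian, the ratio of the joint density to the product of the marginal densities is unbounded. By (3), the odds ratio is infinite. ∎

### A.6 Proof of Theorem 5

Work in the model under $do(z)$. It is $\gamma$-contractive, and removing edges does not increase $n(\cdot)$. Rule 1 follows from Theorem 4 and (3).

For the other rules, make $I$ an independent random variable. With probability $1/2$ it takes a special value $\mathrm{obs}$, which leaves the mechanisms unchanged. Otherwise it takes a value $x$, drawn from a law equivalent to the reference measure, and the mechanisms of $\mathbb X$ become the constants $x$. The extended model is $\gamma$-contractive, and $I$ lies on no cycle.

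Let $C=(\mathbb X,\mathbb W)$ for Rule 2 and $C=\mathbb W$ for Rule 3. Theorem 4 gives $\mathrm{OR}(\mathbb Y;I\mid C)\le\Gamma$. Taking $S'$ to be the whole space in (1) yields
$$\Pr(\mathbb Y\in S\mid I\in T,C)\le\Gamma\,\Pr(\mathbb Y\in S\mid I\in T',C)$$
whenever $T$ and $T'$ have positive conditional probability.

For Rule 2, given $C=(x,w)$, the variable $I$ equals $\mathrm{obs}$ or $x$. By positivity, both values have positive conditional probability almost everywhere. For Rule 3, positivity makes the conditional law of $I$ equivalent to its marginal law. In both cases, taking one of $T,T'$ to be $\{\mathrm{obs}\}$ and letting the other vary gives the two required inequalities almost everywhere. ∎

### A.7 Proof of Theorem 6

We use the node-splitting idea of Richardson and Robins [2013]. Substitute the constant $x$ wherever $\mathbb X$ appears as an argument of a mechanism, while keeping the equations of $\mathbb X$. Mark the solution of the new model with a star. This model is $\gamma$-contractive and has no directed edge out of $\mathbb X$.

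The variable $\mathbb Y^*$ has the law of $\mathbb Y$ under $do(x)$. Also $\mathbb W^*=\mathbb W$, because $\mathbb W$ contains no descendant of $\mathbb X$. A solution of either system in which $\mathbb X$ takes the value $x$ also solves the other system. By uniqueness, the events $\{\mathbb X=x\}$ and $\{\mathbb X^*=x\}$ coincide, and $\mathbb Y=\mathbb Y^*$ on them. Therefore
$$\Pr(\mathbb Y\in D\mid do(x))=\mathbb E[pq+(1-p)q_0],\qquad q_0=\Pr(\mathbb Y^*\in D\mid\mathbb X^*\ne x,\mathbb W).$$

Theorem 4 gives $\mathrm{OR}(\mathbb X^*;\mathbb Y^*\mid\mathbb W)\le\Gamma$. Where $p<1$, this implies $q(1-q_0)\le\Gamma q_0(1-q)$ and $q_0(1-q)\le\Gamma q(1-q_0)$. Equivalently,
$$\frac q{q+\Gamma(1-q)}\le q_0\le\frac q{q+\Gamma^{-1}(1-q)},$$
which proves the interval.

For the logistic function $\varsigma(y)=1/(1+e^{-y})$ and $\kappa\ge0$,
$$\varsigma(\zeta+\kappa)-\varsigma(\zeta-\kappa)=\frac{\sinh\kappa}{\cosh\kappa+\cosh\zeta}\le\tanh(\kappa/2).\tag{7}$$
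Taking $2\kappa=\log\Gamma$ gives $|q_0-q|\le(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. Multiplying by $1-p$ and averaging gives the error bound. ∎

### A.8 Proof of Theorem 7

In $\mathcal G^\star$, take $\mathbb W=(A,B)$. Then $n(\mathbb W)=2d$ and $\Gamma=e^{2\kappa}$. Two models with the same observational law have the same $\Theta(1)$, so Theorem 6 gives the upper bound on $\Delta$.

The model of Example 1 is $\gamma$-contractive and has a positive density. Put $\zeta=2\gamma\langle A,B\rangle$. For $x=1$ and $D=\{1\}$, formula (2) gives
$$q=\varsigma(\zeta-\kappa),\qquad q_0=\varsigma(\zeta+\kappa).$$
The odds of $q_0$ are exactly $\Gamma$ times those of $q$, so the upper end of the interval is attained. Replacing $Y$ by $-Y$ attains the lower end.

Build a second model with the same equations for $A$ and $B$. Using new private noise, draw $X$ from its observational law given $(A,B)$, and draw $Y$ from its observational law given $(X,A,B)$. This model is compatible with $\mathcal G^\star$, is $\gamma$-contractive, and has the same observational law. Its causal effect is $\Theta(1)$. By (7), the two effects differ by
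$$\mathbb E\Big[1_{\{s=-1\}}\,\frac{\sinh\kappa}{\cosh\kappa+\cosh\zeta}\Big].$$

The event $(s,t)=(-1,1)$ has probability $1/4$. By (2), on this event $A$ and $B$ are independent centred Gaussian vectors with covariance $I/(1+\gamma^2)$. The conditional second moment of $\zeta$ is thus at most $4d\gamma^2\le2\kappa$. By Chebyshev's inequality, with conditional probability at least $1/2$ we have $|\zeta|\le2\sqrt\kappa\le\kappa+1$, and then $\cosh\zeta\le3\cosh\kappa$. The difference of the effects is therefore at least
$$\tfrac14\cdot\tfrac12\cdot\tfrac14\tanh\kappa=\tfrac1{32}\tanh\kappa.$$

Finally, $\kappa\ge2d\gamma^2$ always, and $\kappa\le3d\gamma^2$ when $d\gamma^2\le1/2$. So both bounds on $\Delta$ are within universal constant factors of $\min(1,d\gamma^2)$. ∎
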